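\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{A direct proof of RESET's FDR and FDX control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RESET procedure of Freestone, Noble and Keich reorders hypotheses using side information while keeping finite-sample control of the false discovery rate (FDR) or the false discovery exceedance (FDX). Its existing proof reduces the problem to identically distributed null labels and then appeals to a separate theorem for each error rate. We derive both guarantees from one inequality, which compares the probabilities of two outcomes that differ in a single label. The proof (1) needs no martingale, no reduction to identical distributions and no earlier multiple testing theorem, (2) covers the randomized stepdown filter that RESET uses and (3) works under a weaker assumption than the original one.
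\end{abstract}

\noindent\textbf{Keywords:} multiple hypothesis testing, FDR control, FDX control, competition, side information

\section{Introduction}

A multiple testing procedure is usually judged by its false discovery proportion (FDP): the number of true nulls it reports divided by the size of its list, with $0/0=0$. It controls the false discovery rate (FDR) at level $\alpha$ if $\EE[\FDP]\le\alpha$ \citep{bh}. It controls the false discovery exceedance (FDX) with confidence $1-\gamma$ if $\PP(\FDP>\alpha)\le\gamma$.

Side information can improve the ranking of the hypotheses, but learning the ranking from the data puts these guarantees at risk. RESET \citep{reset} avoids the risk by spending a random subset of its negative controls, or \emph{decoys}, on training and keeping the others for choosing a cutoff. Its two main theorems say that this gives FDR or FDX control with any learning algorithm.

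In this paper we give short, self-contained proofs of both theorems. The starting point is that turning a true null target into a decoy divides the probability of an outcome by at most a known constant. Summing this inequality over the false discoveries bounds the FDR. For the FDX, we use the fact that the stepdown filter stops exactly on its boundary, which leaves a single binomial tail to estimate.

\section{Background}

Section~\ref{sec:filters} defines the two filters that RESET relies on, and Section~\ref{sec:related} reviews the known proofs of their validity. Throughout, $\alpha,\gamma\in(0,1)$, $[n]:=\{1,\dots,n\}$ and $\max\emptyset:=0$.

\subsection{Competition-based filters}
\label{sec:filters}

A filter receives $n$ ranked hypotheses, each labelled as a \emph{target} or a \emph{decoy}, and a parameter $c\in(0,1)$. It chooses a cutoff and reports the targets up to that rank. Let $\rho:=c/(1-c)$, and let $D_t$ and $V_t$ count the decoys and the true null targets in the top $t$ ranks. The FDP at cutoff $t$ is then $V_t/((t-D_t)\vee1)$.

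\subsubsection{Selective SeqStep+}

Call a pair of integers $(t,d)$ \emph{acceptable} if
\begin{equation}
\label{eq:acceptable}
\rho\,(d+1)\le\alpha\,\big((t-d)\vee1\big).
\end{equation}
Selective SeqStep+ (SSS+) \citep{bc15} uses the cutoff
\[
\tau:=\max\{t\in[n]:(t,D_t)\text{ is acceptable}\}.
\]

\subsubsection{FDP-stepdown}

For integers $t\ge1$ and $d\ge0$, let
\[
\nu(t,d):=\lfloor\alpha(t-d)\rfloor+1+d,\qquad
p(t,d):=\PP\big(\Bin(\nu(t,d),1-c)\le d\big).
\]
Note that $p(t,d)$ is nonincreasing in $t$. Fix any starting rank $t_0$ with $p(t_0,0)\le\gamma$, and for $t\ge t_0$ let
\[
\delta_t:=\max\{d\in\{0,\dots,t\}:p(t,d)\le\gamma\}.
\]
This sequence is nondecreasing. We call a maximal interval of ranks on which it is constant a \emph{block}. Given bounds $b_t$, FDP-stepdown (FDP-SD) \citep{luo} uses the cutoff
\[
\kappa:=\max\{t\in\{t_0,\dots,n\}:D_u\le b_u\text{ for all }t_0\le u\le t\}.
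\]
The plain version takes $b_t=\delta_t$. The randomized version, which RESET uses, raises some of these bounds by one according to the rule in Appendix~\ref{sec:algorithms}. Both versions have the following properties.
\begin{itemize}
\item[(B1)] The sequence $b_t$ is nondecreasing, and $b_t\in\{\delta_t,\delta_t+1\}$.
\item[(B2)] The bounds in different blocks are independent, and the bounds are independent of the labels.
\item[(B3)] $p(t,\delta_t)\le\gamma$ and $\EE[p(t,b_t)]\le\gamma$ for each $t$.
\end{itemize}

\subsection{Related work}
\label{sec:related}

For i.i.d.\ null labels, \citet{bc15} proved that SSS+ controls the FDR by stopping a backward supermartingale, and \citet{he} proved it using the exchangeability of the gaps between decoys. \citet{bc19} and \citet{adapt} extended the martingale argument to independent labels with unequal probabilities.

Closest to our FDR proof is the leave-one-out argument of \citet{bcs}, which needs only a bound on the conditional odds of each null label. That argument defines one auxiliary cutoff per hypothesis and proves a lemma showing that the relevant cutoffs coincide. We take from it both the conditional odds condition and the idea of flipping one label. Our proof shortens it by using a single auxiliary cutoff, so that no such lemma is needed. Flipping arguments also appear in the recent work of \citet{deng}, \citet{zhang} and \citet{soloff}.

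For the FDX, the strategy of conditioning on the false nulls and reducing to one critical rank goes back to \citet{lr} and \citet{gr}. \citet{luo} drew on the latter to prove that plain FDP-SD is valid for i.i.d.\ uniform null labels. They describe the proofs for general $c$ and for the randomized version as similar, and omit them. The first half of our FDX proof follows the same classical strategy, for which we claim no novelty, and we have not compared it line by line with their supplementary proof. We also use the observation that the rank just after the cutoff holds a decoy, which \citet{he} and \citet{rk} made for SSS+.

\section{Methods}

\subsection{RESET}

The data are labels $L=(L_i)_{i=1}^m$, equal to $1$ for targets and $-1$ for decoys, together with scores $W$ and side information $\mathbf{x}$. Given $s\in[0,1)$ and $c_0\in(0,1)$, RESET proceeds as follows.
\begin{enumerate}
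\item Each decoy is independently set aside for training with probability $s$. The $n$ remaining hypotheses are the \emph{pseudo targets}. The pseudo labels $\tilde L$ record which hypotheses were set aside.
\item An arbitrary learner ranks the pseudo targets using $(\tilde L,W,\mathbf{x})$ and an independent random seed $\xi$, which also breaks ties.
\item SSS+ or FDP-SD is applied to the ranked pseudo targets, with their original labels and
\begin{equation}
\label{eq:c}
c=\frac{c_0}{1-s(1-c_0)},\qquad\text{equivalently}\qquad\rho=\frac{c_0}{(1-c_0)(1-s)}.
\end{equation}
\end{enumerate}

\subsection{Relationship to the original proof}

\citet{reset} argue in three stages. They first show that the null labels stay conditionally independent after the split. Two more lemmas and an induction then reduce unequal label probabilities to equal ones. Finally, they quote \citet{bc15} and \citet{luo} for the equal case. Lemma~\ref{lemma:flip} below uses their conditioning and replaces the first stage. The second stage disappears, and the results quoted in the third are proved along the way.

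\subsection{One inequality gives both guarantees}

Let $N$ be the set of true nulls. If $N$ is random, include it in every conditioning below. The hypothesis of \citet{reset} is the following.

\begin{Assumption}
\label{as:original}
Given $W$, $\mathbf{x}$ and $(L_j)_{j\notin N}$, the labels $(L_i)_{i\in N}$ are independent, and each equals $1$ with probability at most $c_0$.
\end{Assumption}

We need only the following immediate consequence of it.

\begin{Assumption}
\label{as:weak}
For every $i\in N$, $\PP\big(L_i=1\mid W,\mathbf{x},(L_j)_{j\ne i}\big)\le c_0$.
\end{Assumption}

Condition on $\mathcal G:=\sigma\big(W,\mathbf{x},(L_j)_{j\notin N},\tilde L,\xi\big)$. This fixes the pseudo targets and their order, so we identify them with their ranks $1,\dots,n$. It also fixes the set
\[
M:=\{i\in[n]:\text{rank $i$ does not hold a false null target}\}.
\]
The members of $M$ are exactly the decoys and the true null targets. Hence
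\begin{equation}
\label{eq:fixed}
V_t+D_t=M_t:=|M\cap[t]|
\end{equation}
is fixed too. An \emph{outcome} is a set $A\subseteq M$ specifying which ranks hold decoys, and $\pi(A)$ denotes its probability given $\mathcal G$.

\begin{lemma}
\label{lemma:flip}
Under Assumption~\ref{as:weak}, almost surely, for every $A\subseteq M$ and $i\in M\setminus A$,
\[
\pi(A)\le\rho\,\pi(A\cup\{i\}).
\]
\end{lemma}

\begin{proof}
If rank $i$ holds a false null, then it holds a decoy, so $\pi(A)=0$. Suppose it holds a true null. Let $\ell_A$ be the full label vector whose decoys are the training decoys and the members of $A$. Given these labels, the observed split has probability $s^{m-n}(1-s)^{|A|}$. By Bayes' rule,
\[
\pi(A)\propto\PP\big(L=\ell_A\mid W,\mathbf{x},(L_j)_{j\notin N}\big)\cdot(1-s)^{|A|}.
\]
Adding $i$ to $A$ multiplies the first factor by at least $(1-c_0)/c_0$ and the second by $1-s$. By \eqref{eq:c}, the product of these two numbers is $1/\rho$.
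\end{proof}

The next two statements contain Theorems 1 and 2 of \citet{reset}.

\begin{theorem}
\label{thm:fdr}
If Assumption~\ref{as:weak} holds, and in particular if Assumption~\ref{as:original} does, then RESET with SSS+ satisfies $\EE[\FDP]\le\alpha$.
\end{theorem}

\begin{theorem}
\label{thm:fdx}
If Assumption~\ref{as:weak} holds, and in particular if Assumption~\ref{as:original} does, then RESET with plain or randomized FDP-SD satisfies $\PP(\FDP>\alpha)\le\gamma$.
\end{theorem}

Briefly, the ``$+1$'' in \eqref{eq:acceptable} pays for turning one false discovery into a decoy, which gives Theorem~\ref{thm:fdr}. For Theorem~\ref{thm:fdx}, the decoy count equals its bound when FDP-SD stops, so by \eqref{eq:fixed} the stopping rank determines the FDP. It therefore suffices to bound the chance of passing the first rank at which stopping would be an error.

\section{Proofs}

All probabilities in this section are conditional on $\mathcal G$. Averaging the conditional bounds gives the theorems.

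\subsection{Flipping a false discovery bounds the FDR}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Let $\tau':=\max\{t\in[n]:(t,D_t-1)\text{ is acceptable}\}$. Fix an acceptable pair $(t,d)$ with $t\in[n]$ and $0\le d\le t$.

Take an outcome $A$ with $\tau=t$ and $D_t=d$, and let $i$ be one of its $V_t$ false discoveries. Adding $i$ to $A$ raises $D_u$ by one for every $u\ge t$, so the new outcome has $\tau'=t$ and $D_t=d+1$. It arises from at most $d+1$ pairs $(A,i)$, because $i$ must be one of its decoys in $[t]$. Summing Lemma~\ref{lemma:flip} over all these pairs gives
\[
\EE\big[V_t\,\mathbf 1\{\tau=t,\ D_t=d\}\big]\le\rho\,(d+1)\,\PP(\tau'=t,\ D_t=d+1).
\]
Divide by $(t-d)\vee1$, apply \eqref{eq:acceptable} and sum over $(t,d)$. The events on the right are disjoint, so
\[
\EE[\FDP]\le\alpha\sum_{(t,d)}\PP(\tau'=t,\ D_t=d+1)\le\alpha.\qedhere
\]
\end{proof}

\subsection{Stopping on the boundary bounds the FDX}

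\begin{proof}[Proof of Theorem~\ref{thm:fdx}]
Assume $n\ge t_0$, since otherwise nothing is reported. Append decoys at all ranks $t>n$, adding them to $M$ and to the last block with $\delta_t:=\delta_n$ and $b_t:=b_n$. The discoveries do not change, and (B1)--(B3) persist because $p$ is nonincreasing in $t$. The filter now always stops just before a violated bound.

Call $(t,d)$ \emph{bad} if $M_t-d>\alpha(t-d)$, or equivalently if $M_t\ge\nu(t,d)$. Since $M_t\ge t-n$ and $\alpha<1$, for each $d$ the pair $(t,d)$ is bad for all large $t$. Let $\theta$ be the first rank $t\ge t_0$ at which $(t,b_t)$ is bad. It is a function of the bounds alone.

Suppose that $\FDP>\alpha$. Then $\kappa\ge t_0$ and
\[
D_\kappa\le b_\kappa\le b_{\kappa+1}<D_{\kappa+1}\le D_\kappa+1,
\]
so $D_\kappa=b_\kappa$. By \eqref{eq:fixed}, the inequality $V_\kappa>\alpha(\kappa-D_\kappa)$ now says that $(\kappa,b_\kappa)$ is bad. Hence $\theta\le\kappa$, and so $D_\theta\le b_\theta$.

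By Lemma~\ref{lemma:flip}, each rank in $M$ holds a decoy with probability at least $1/(1+\rho)=1-c$ given all the other labels, and hence also given the preceding ones. This is trivially true of the appended ranks as well. Generating the labels in order from independent uniform variables therefore shows that $D_t$ stochastically dominates $\Bin(M_t,1-c)$. The bounds are independent of the labels and $M_\theta\ge\nu(\theta,b_\theta)$, so conditioning on the bounds gives
\begin{equation}
\label{eq:tail}
\PP(\FDP>\alpha)\le\PP(D_\theta\le b_\theta)\le\EE[p(\theta,b_\theta)].
\end{equation}
For the plain version the right side is $p(\theta,\delta_\theta)\le\gamma$, and we are done.

For the randomized version, note that if $(t,d+1)$ is bad then so is $(t,d)$. Let $B$ be the first block containing a rank $u$ with $(u,\delta_u+1)$ bad, and let $j$ be the first rank of $B$ with $(j,\delta_j)$ bad. Both are nonrandom, and always $\theta\le u$. Let $E$ be the event that $\theta$ precedes $B$.
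\begin{itemize}
\item On $E$, the choice of $B$ forces $b_\theta=\delta_\theta$. Thus $p(\theta,b_\theta)\le\gamma$.
\item Off $E$, we have $\theta\in B$ and $\theta\ge j$. If $b_j=\delta_j$ then $\theta=j$, and if $b_j=\delta_j+1$ then the bound keeps that value for the rest of $B$. Either way $b_\theta=b_j$, so $p(\theta,b_\theta)\le p(j,b_j)$.
\end{itemize}
The event $E$ depends only on the blocks before $B$, so by (B2) it is independent of $b_j$. By (B3),
\[
\EE[p(\theta,b_\theta)]\le\gamma\,\PP(E)+\EE[p(j,b_j)]\,\PP(E^c)\le\gamma,
\]
and \eqref{eq:tail} completes the proof.
\end{proof}

\section{Discussion}

The decoy split and the learner enter the argument only through Lemma~\ref{lemma:flip}. That lemma is an inequality from the outset, which is why unequal null probabilities and false null decoys need no separate treatment. Taking $s=0$ and ranking by $W$ recovers the guarantees of SSS+ and of both versions of FDP-SD.

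The two proofs improve on earlier work by different amounts. For the FDR, the conclusion under Assumption~\ref{as:weak} could also be reached with the argument of \citet{bcs}, and the gain is a shorter proof. For the FDX, one argument replaces the i.i.d.\ theorem, its omitted extensions to general $c$ and to random bounds, and the reduction from unequal probabilities. It also removes the need for independent null labels.

\appendix

\section{Algorithms}
\label{sec:algorithms}

We state the rule that generates the bounds of randomized FDP-SD \citep{luo} and check (B1)--(B3). By definition, $p(t,\delta_t)\le\gamma<p(t,\delta_t+1)$. This includes the case $\delta_t=t$, because $p(t,t+1)=1$. Let
\[
w_t:=\frac{p(t,\delta_t+1)-\gamma}{\big[p(t,\delta_t+1)-\gamma\big]+\big[\gamma-p(t,\delta_t)\big]}\in(0,1].
\]
Along a block the first bracket is nonincreasing and the second is nondecreasing, so $w_t$ is nonincreasing. For $t=t_0,\dots,n$, using fresh randomness at each step:
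\begin{enumerate}
\item If $t$ starts a block, set $b_t=\delta_t$ with probability $w_t$, and $b_t=\delta_t+1$ otherwise.
\item If $t$ does not start a block and $b_{t-1}=\delta_t$, set $b_t=\delta_t$ with probability $w_t/w_{t-1}$, and $b_t=\delta_t+1$ otherwise.
\item If $t$ does not start a block and $b_{t-1}=\delta_t+1$, set $b_t=b_{t-1}$ without a draw.
\end{enumerate}
The bounds never decrease within a block, and $\delta_t$ rises by at least one between blocks, which gives (B1). Each block starts afresh, which gives (B2). The probabilities telescope to $\PP(b_t=\delta_t)=w_t$, so $\EE[p(t,b_t)]=\gamma$, which gives (B3). Finally, the starting rank $t_0=\lceil\lceil\log_c\gamma\rceil/\alpha\rceil$ in the pseudocode of \citet{reset} is permitted, because $p(t_0,0)=c^{\lfloor\alpha t_0\rfloor+1}\le\gamma$.

\begin{Remark}
When computing $p(t,\delta_t+1)$, that pseudocode prints $t-\delta_t+1$ in place of $t-(\delta_t+1)$. We treat this as a misprint for two reasons. First, for $\alpha=0.1$, $\gamma=1/4$ and $c=1/2$ we have $\delta_{20}=0$, and our reading gives $w_{20}=2/3$, the value in \citet[Section~4.2]{luo}. The literal reading gives $1/3$. Second, the literal filter is invalid. Take $n=t_0=20$, with three independent uniform null labels and seventeen false null targets. Its FDP exceeds $\alpha$ with probability $\frac13\cdot\frac18+\frac23\cdot\frac12=\frac38>\gamma$, whereas with $w_{20}=2/3$ this probability is exactly $\gamma$.
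\end{Remark}

\end{document}
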